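\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\normalsize\bf Optimal bounds on the dislocation of out-of-sample embeddings upon landmark replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Landmark multidimensional scaling (LMDS) embeds a large data set using only the distances to $m$ reference points, called landmarks. When the data arrive as a stream, landmarks have to be replaced, and a replacement can move every point that has already been embedded. Thongprayoon and Masuda bounded this dislocation to first order in the distance $\eps$ between the old and the new landmark. For well-conditioned landmarks, their bound is of order $\eps/\sqrt m$. We prove a bound of order $\eps/m$, valid in every metric space and for every $\eps$. More generally, we let any number of landmarks move by arbitrary distances. Over a wide range of spectra, we determine the worst-case dislocation up to an absolute constant, as a function of these distances, of $m$, of the last retained eigenvalue, and of the spectral gap. Finally, we construct an online embedding that obeys a bound of the same form with no assumption on the spectrum. It equals the LMDS whenever the landmarks are well conditioned, and it always has nearly minimal strain.
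\end{abstract}

\section{Introduction}

Low-dimensional pictures of data are often computed from pairwise distances, and classical multidimensional scaling (MDS) is a standard way of doing so. It requires the spectrum of a matrix as large as the data set. Out-of-sample methods avoid this cost by solving the spectral problem for a few landmarks and placing all other points relative to them \cite{Bengio}. The version of this idea for the MDS is the landmark multidimensional scaling (LMDS) of de Silva and Tenenbaum \cite{dST}. For non-stationary time series, landmarks chosen early may cease to represent the data, and Thongprayoon and Masuda \cite{TM} proposed an algorithm that replaces them online. Each replacement changes the embedding map. To tell motion in the data from motion caused by the method, one needs to know how large this change can be.

Building on the perturbation analysis in \cite{Sibson,dST}, Thongprayoon and Masuda gave a first answer \cite[Theorem 5.5]{TM}. Suppose that one of $m$ landmarks in a metric space is replaced by a point at a small distance $\eps$, and that the MDS eigenvalues satisfy $\lambda_k>0$ and $\lambda_k>\lambda_{k+1}$, where $k$ is the embedding dimension. When typical distances are comparable to the diameter $D$, their bound on the dislocation of a data point is, up to a constant factor,
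\begin{equation}
\frac{mD^3}{\sqrt{\lambda_k}\,(\lambda_k-\lambda_{k+1})}\,\eps+O(\eps^2).
\label{eq:TM}
\end{equation}
For well-conditioned landmarks, $\lambda_k$ and $\lambda_k-\lambda_{k+1}$ are of order $mD^2$, and the leading term is of order $\eps/\sqrt m$. The remainder is not quantified, although the replacement algorithm may exchange points that are far apart. The algorithm also gives no control over the spectral gap.

Several other stability results are known. Arias-Castro, Javanmard, and Pelletier \cite{AJP} proved non-asymptotic bounds for perturbations of a Euclidean configuration, and random noise is treated in \cite{VA}. For metric measure spaces, stability in an averaged sense was proved in \cite{LM,KST}. Errors due to random sampling are bounded in \cite{ZXS,ZYS}. Bounds that see a replacement only through the spectral or Frobenius norm of the change in the squared distance matrix do not improve on the order $\eps/\sqrt m$, because both norms can be of order $\sqrt m D\eps$. For Euclidean data, the LMDS reduces to principal component analysis, where an influence of order $1/m$ per observation is classical \cite{Critchley}. That argument uses a covariance matrix, which a general metric space does not provide. To our knowledge, the optimal bound in the setting of \cite{TM} has not been determined.

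In this article, we determine it. We show that, up to an absolute constant, the leading term of Eq.~\eqref{eq:TM} can be multiplied by $\min\{1,\sqrt m D^2/\lambda_k\}$ and the remainder can be dropped, where $\lambda_k$ is now the smaller of its values before and after the replacement. This is a special case of Theorem~\ref{thm:main}, which lets all landmarks move by arbitrary distances. Theorem~\ref{thm:lower} gives a matching lower bound for every choice of these distances. Theorem~\ref{thm:online} then removes the spectral assumptions by resolving near-ties between eigenvalues gradually. The constants do not depend on $k$.

Our main tool is a rotation of $\R^m$ that absorbs most of the change in the distance matrix. It is modeled on Kato's adiabatic transport \cite{Kato} and its smoothed form due to Hastings and Wen \cite{HW}. For the online embedding, we borrow the idea of chasing an optimal orientation at bounded speed from Meulemans, Verbeek, and Wulms \cite{MVW}. We recompute the target only after enough change has accumulated, as Woodruff and Zhou \cite{WZ} do for low-rank approximation.

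\section{Landmark multidimensional scaling}

\subsection{Algorithm}

In this section, we recall the LMDS and fix notation. Let $(X,d)$ be a metric space, let $L=(x_1,\ldots,x_m)$ be a list of landmarks, with repetitions allowed, and let $1\le k<m$. We put
\[
\Delta=[d^2(x_r,x_s)],\qquad H=I-\tfrac1m\one\one^\top,\qquad B=-\tfrac12H\Delta H .
\]
Let $\lambda_1\ge\cdots\ge\lambda_m$ be the eigenvalues of $B$, some of which may be negative, and let $v_1,\ldots,v_m$ be orthonormal eigenvectors. For $z\in X$, we put
\[
\delta_z=\bigl(d^2(z,x_r)\bigr)_{r=1}^m,\qquad \delta_\mu=\tfrac1m\Delta\one,\qquad b(z)=-\tfrac12H(\delta_z-\delta_\mu).
\]
Note that $b(x_r)=Be_r$, where $e_r$ is the $r$th standard basis vector. If $\lambda_k>0$, the LMDS map is
\begin{equation}
\psi(z)=\bigl(\lambda_i^{-1/2}\,v_i^\top b(z)\bigr)_{i=1}^k .
\end{equation}
This agrees with the formula in \cite{dST,TM} because $Hv_i=v_i$ for $i\le k$. Eigenvectors are determined only up to signs and rotations within eigenspaces, so two LMDS maps must be compared after an orthogonal alignment.

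\subsection{Goodness of embedding}

The strain of a map $\Psi:X\to\R^k$ on $L$ is $S(\Psi)=\|B-[\ip{\Psi(x_r)}{\Psi(x_s)}]\|_F$. Its minimum $S_*$ over all maps satisfies
\begin{equation}
S_*^2=\|B\|_F^2-\sum_{i\le k}\max\{\lambda_i,0\}^2,
\label{eq:strain}
\end{equation}
and the LMDS attains it \cite{Mardia}.

\subsection{Matrix perturbation theory}

We write $|\cdot|_p$ for vector norms, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Functions act on symmetric matrices through their eigenvalues. We use the following facts about symmetric matrices $C,C'$ \cite[Chapters III, V, VII]{Bhatia}.
\begin{itemize}
\item[(F1)] The $i$th largest eigenvalues of $C$ and $C'$ differ by at most $\|C-C'\|_2$.
\item[(F2)] If $f$ is $\ell$-Lipschitz, then $\|f(C)-f(C')\|_F\le\ell\|C-C'\|_F$.
\item[(F3)] Let $f$ be continuously differentiable. In an eigenbasis of $C$ with eigenvalues $\nu_i$, the derivative of $f(C)$ in a symmetric direction $G$ has entries $f[\nu_i,\nu_j]G_{ij}$. Here $f[\nu_i,\nu_j]$ is the divided difference, which equals $f'(\nu_i)$ if $\nu_i=\nu_j$.
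\item[(F4)] If $P$ and $P'$ are the spectral projections of $C$ for $[\alpha+\delta,\infty)$ and of $C'$ for $(-\infty,\alpha]$, where $\delta>0$, then $\|P'P\|_2\le\|C-C'\|_2/\delta$.
\end{itemize}

\begin{theorem}[Yu, Wang, and Samworth {\cite[Theorem 2]{YWS}}]\label{thm:YWS}
Let the columns of $V,V'\in\R^{m\times k}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of symmetric matrices $C,C'$, respectively. If the $k$th and $(k+1)$th largest eigenvalues of $C$ differ by at least $\delta>0$, then $\|V'Q^\top-V\|_F\le2^{3/2}\|C'-C\|_F/\delta$ for some orthogonal $Q\in\R^{k\times k}$.
\end{theorem}

\section{Dislocation upon arbitrary landmark replacements\label{sec:upper}}

In this section, we bound the dislocation caused by passing from $L=(x_1,\ldots,x_m)$ to any other list $L'=(y_1,\ldots,y_m)$. Primes mark the objects associated with $L'$. From now on, every list has diameter at most $D$, and $\lambda$ and $g$ are parameters with $0<g\le\lambda\le mD^2$.

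\begin{definition}
A list is regular if $\lambda_k\ge\lambda$ and $\lambda_k-\lambda_{k+1}\ge g$.
\end{definition}

\begin{definition}
Let $\eps\in\R^m$ have entries $\eps_r=d(x_r,y_r)$. The size of the replacement is
\begin{equation}
\omega=\omega(\eps)=\min\Bigl\{\sqrt m\,D\,|\xi|_2+\frac{mD^3}{\lambda}|\zeta|_1:\ \xi,\zeta\in[0,\infty)^m,\ \xi+\zeta=\eps\Bigr\}.
\label{eq:omega}
\end{equation}
For $z\in X$, we put $R_z=\max\{D,\max_r d(z,x_r),\max_r d(z,y_r)\}$ and $N_z=\sqrt m\,DR_z$.
\end{definition}

Up to scaling, $\omega$ is Peetre's $K$-functional between $\ell^2$ and $\ell^1$ \cite{BL}. We fix a minimizing pair $\xi,\zeta$ and denote the two terms in Eq.~\eqref{eq:omega} by $\omega_\xi$ and $\omega_\zeta$. Since $|\xi|_1\le\sqrt m|\xi|_2$ and $\lambda\le mD^2$, we have
\begin{equation}
D|\eps|_1\le\omega .
\label{eq:l1}
\end{equation}

Lemma~\ref{lem:split} splits $B'-B$ into a part that is small and a part built from a matrix $E$ that becomes small after multiplication by $B$. Lemma~\ref{lem:frame} removes most of the latter part by a rotation. Theorem~\ref{thm:main} follows from these two lemmas.

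\begin{lemma}\label{lem:split}
For $\theta\in[0,1]$ and $z\in X$, put $B_\theta=(1-\theta)B+\theta B'$ and $b_\theta=(1-\theta)b(z)+\theta b'(z)$. Then $|b_\theta|_2\le N_z$. Moreover, $B'-B=G+E+E^\top$, where $G$ is symmetric, $G$ and $E$ do not depend on $\theta$ or $z$, and
\[
\|G\|_F\le2\omega_\xi,\qquad \|B_\theta E\|_F\le\tfrac12\lambda\omega_\zeta,\qquad |E^\top b_\theta|_2\le\tfrac32N_z\omega,\qquad |B_\theta(b_1-b_0)|_2\le\tfrac32N_z\omega .
\]
\end{lemma}

\begin{proof}
The entries of $\delta_{x_r}-\delta_\mu$ lie in $[-D^2,D^2]$. Two entries of $\delta_z$ differ by at most $2DR_z$, and two entries of $\delta_\mu$ differ by at most $D^2$. Hence $b(z)$ arises by centering a vector whose entries lie in an interval of length $\frac32DR_z$. The same holds for $L'$. By convexity, we obtain
\begin{equation}
|B_\theta e_r|_2\le\tfrac12\sqrt m D^2,\qquad |b_\theta|_\infty\le\tfrac32DR_z,\qquad |b_\theta|_2\le\tfrac34N_z .
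\label{eq:basic}
\end{equation}

Let $T=-\frac12(\Delta'-\Delta)$. The triangle inequality gives $|T_{rs}|\le D(\eps_r+\eps_s)$. Define
\[
F_{rs}=\frac{\zeta_r\,T_{rs}}{\eps_r+\eps_s},\qquad \tilde F_{rs}=\frac{\xi_r\,T_{rs}}{\eps_r+\eps_s},
\]
with $0/0=0$. Then $T=F+F^\top+\tilde F+\tilde F^\top$. We take $E=HFH$ and $G=H(\tilde F+\tilde F^\top)H$. As $|\tilde F_{rs}|\le D\xi_r$, we have $\|G\|_F\le2\sqrt mD|\xi|_2=2\omega_\xi$.

The $r$th row of $F$ has norm at most $\sqrt mD\zeta_r$. We expand $F$ by rows and use $B_\theta H=B_\theta$, $Hb_\theta=b_\theta$, and Eqs.~\eqref{eq:l1} and \eqref{eq:basic}. This gives
\begin{align*}
\|B_\theta E\|_F&\le\sum_r|B_\theta e_r|_2\,\sqrt mD\zeta_r\le\tfrac12mD^3|\zeta|_1=\tfrac12\lambda\omega_\zeta,\\
|E^\top b_\theta|_2&\le|b_\theta|_\infty\sqrt mD|\zeta|_1\le\tfrac32N_z\omega .
\end{align*}

Finally, $b_1-b_0=Hq$ with $q=-\frac12(\delta_z'-\delta_z)+\frac12(\delta'_\mu-\delta_\mu)$. We have $|q_r|\le R_z\eps_r+D(\eps_r+|\eps|_1/m)$, so $|q|_1\le3R_z|\eps|_1$. Therefore $|B_\theta(b_1-b_0)|_2\le\frac12\sqrt mD^2|q|_1\le\frac32N_z\omega$.
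\end{proof}

\begin{lemma}\label{lem:frame}
There is an orthogonal $O\in\R^{m\times m}$, determined by $\Delta,\Delta',\eps,D$, and $\lambda$, with the following property. For every $\ell$-Lipschitz function $f$ that vanishes on $(-\infty,\lambda/2]$ and every $z\in X$,
\[
\|O^\top f(B')O-f(B)\|_F\le2\ell\omega,\qquad |O^\top f(B')b'(z)-f(B)b(z)|_2\le6\ell N_z\omega .
\]
\end{lemma}

\begin{proof}
Put $\phi(t)=1/\max\{t,\lambda/2\}$ and
\[
A_\theta=E\,\phi(B_\theta)-\phi(B_\theta)\,E^\top .
\]
This matrix is skew-symmetric and continuous in $\theta$. Hence the solution of $\frac{d}{d\theta}O_\theta=A_\theta O_\theta$ with $O_0=I$ is orthogonal. We take $O=O_1$.

Since $O$ does not depend on $f$, it suffices to treat continuously differentiable $f$. Indeed, the averages $\delta^{-1}\int_{t-\delta}^tf$ are continuously differentiable, satisfy the same hypotheses, and converge uniformly to $f$ as $\delta\downarrow0$. We have
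\begin{equation}
\frac{d}{d\theta}\bigl(O_\theta^\top f(B_\theta)O_\theta\bigr)=O_\theta^\top YO_\theta,\qquad Y=\frac{d}{d\theta}f(B_\theta)+f(B_\theta)A_\theta-A_\theta f(B_\theta).
\label{eq:Y}
\end{equation}
Fix $\theta$, and write all matrices in an eigenbasis of $B_\theta$ with eigenvalues $\nu_i$. By (F3),
\[
Y_{ij}=f[\nu_i,\nu_j]G_{ij}+Z_{ij}+Z_{ji},\qquad Z_{ij}=f[\nu_i,\nu_j]\bigl(1+(\nu_i-\nu_j)\phi(\nu_j)\bigr)E_{ij}.
\]
We claim that
\begin{equation}
|Z_{ij}|\le\frac{2\ell}{\lambda}\,|\nu_iE_{ij}| .
\label{eq:Z}
\end{equation}
If $\nu_j\ge\lambda/2$, then $1+(\nu_i-\nu_j)\phi(\nu_j)=\nu_i/\nu_j$, and Eq.~\eqref{eq:Z} follows. If $\nu_j<\lambda/2$ and $\nu_i\le\lambda/2$, then $Z_{ij}=0$. If $\nu_j<\lambda/2<\nu_i$, then $|f(\nu_i)|\le\ell(\nu_i-\lambda/2)$ gives
\[
|Z_{ij}|=|f(\nu_i)|\Bigl(\frac1{\nu_i-\nu_j}+\frac2\lambda\Bigr)|E_{ij}|\le\ell\Bigl(1+\frac{2\nu_i-\lambda}{\lambda}\Bigr)|E_{ij}|,
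\]
which is again Eq.~\eqref{eq:Z}.

The numbers $\nu_iE_{ij}$ are the entries of $B_\theta E$. Lemma~\ref{lem:split} therefore yields $\|Z\|_F\le\ell\omega_\zeta$ and $\|Y\|_F\le2\ell\omega_\xi+2\ell\omega_\zeta=2\ell\omega$. Integration of Eq.~\eqref{eq:Y} proves the first inequality.

For the second inequality, we compute
\[
O_\theta\frac{d}{d\theta}\bigl(O_\theta^\top f(B_\theta)b_\theta\bigr)=Yb_\theta+f(B_\theta)(b_1-b_0)-f(B_\theta)E\phi(B_\theta)b_\theta+f(B_\theta)\phi(B_\theta)E^\top b_\theta .
\]
Because $|f(t)|\le\ell|t|$, we have $|f(B_\theta)x|_2\le\ell|B_\theta x|_2$ for all $x\in\R^m$. Also, $0<\phi\le2/\lambda$ and $|f\phi|\le\ell$. By Lemma~\ref{lem:split}, the norms of the four terms are at most $2$, $\frac32$, $1$, and $\frac32$ times $\ell N_z\omega$, respectively. Integration completes the proof.
\end{proof}

We apply Lemma~\ref{lem:frame} to two functions. First, let $\hat B$ have eigenvectors $v_i$ and eigenvalues $\hat\lambda_i=\max\{\lambda_i,\lambda/2\}$. The choice $f(t)=\max\{t-\lambda/2,0\}$ gives
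\begin{equation}
\|O^\top\hat B'O-\hat B\|_F\le2\omega .
\label{eq:hat}
\end{equation}
For a regular list, $\hat\lambda_k-\hat\lambda_{k+1}\ge\min\{g,\lambda/2\}\ge g/2$.

Second, let $h(t)=0$ for $t\le\lambda/2$, let $h(t)=t^{-1/2}$ for $t\ge\lambda$, and let $h$ be linear in between. Then $0\le h\le\lambda^{-1/2}$, and $h$ is $2\lambda^{-3/2}$-Lipschitz. Put $\Phi(z)=h(B)b(z)$. Using $g\le\lambda$, we obtain
\begin{equation}
|\Phi(z)|_2,\ |\Phi'(z)|_2\le\frac{N_z}{\sqrt\lambda},\qquad |O^\top\Phi'(z)-\Phi(z)|_2\le12\,\frac{N_z}{\sqrt\lambda}\,\frac{\omega}{g}.
\label{eq:Phi}
\end{equation}

\begin{theorem}\label{thm:main}
Let $L$ and $L'$ be lists of $m$ landmarks in a metric space $X$, each of diameter at most $D$. Suppose that $L$ is regular and that $\lambda'_k\ge\lambda$. Then there is an orthogonal $Q\in\R^{k\times k}$ such that, for all $z\in X$,
\begin{equation}
|\psi(z)-Q\psi'(z)|_2\le24\,DR_z\sqrt{\frac m\lambda}\,\min\Bigl\{1,\frac{\omega}{g}\Bigr\}.
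\label{eq:main}
\end{equation}
In particular, if only $x_m$ is replaced, by a point at any distance $\eps_m$, then
\begin{equation}
|\psi(z)-Q\psi'(z)|_2\le24\,\frac{mD^2R_z}{\sqrt\lambda\,g}\,\min\Bigl\{1,\frac{\sqrt mD^2}{\lambda}\Bigr\}\,\eps_m .
\label{eq:single}
\end{equation}
\end{theorem}

\begin{proof}
Let $V=[v_1,\ldots,v_k]$ and $V'=[v'_1,\ldots,v'_k]$. Since $\lambda_k,\lambda_k'\ge\lambda$, we have $\psi=V^\top\Phi$ and $\psi'=V'^\top\Phi'$. The columns of $V$ and $O^\top V'$ are eigenvectors for the $k$ largest eigenvalues of $\hat B$ and $O^\top\hat B'O$, respectively. By Theorem~\ref{thm:YWS} and Eq.~\eqref{eq:hat}, there is an orthogonal $Q$ such that $\tilde V=O^\top V'Q^\top$ satisfies
\[
\|\tilde V-V\|_2\le\frac{2^{3/2}\cdot2\omega}{g/2}\le\frac{12\,\omega}{g}.
\]
Now
\[
Q\psi'(z)-\psi(z)=\tilde V^\top\bigl(O^\top\Phi'(z)-\Phi(z)\bigr)+(\tilde V-V)^\top\Phi(z).
\]
By Eq.~\eqref{eq:Phi}, this vector has norm at most $24N_z\omega/(\sqrt\lambda\,g)$. Its norm is also at most $|\Phi(z)|_2+|\Phi'(z)|_2\le2N_z/\sqrt\lambda$. This proves Eq.~\eqref{eq:main}. For a single replacement, $\omega=\eps_m\min\{\sqrt mD,\,mD^3/\lambda\}$, which gives Eq.~\eqref{eq:single}.
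\end{proof}

\begin{remark}
The theorem applies whenever both maps are defined and $\lambda_k>\lambda_{k+1}$. Take $\lambda=\min\{\lambda_k,\lambda_k'\}$ and $g=\min\{\lambda,\lambda_k-\lambda_{k+1}\}$. The condition $\lambda\le mD^2$ then follows from Eq.~\eqref{eq:basic}.
\end{remark}

\begin{corollary}\label{cor:W1}
Let $L$ and $L'$ have lengths $m$ and $m'$ and diameters at most $D$. Let $W_1$ be the $1$-Wasserstein distance between their empirical measures. Suppose that $\lambda_k\ge\tau mD^2$, $\lambda_k-\lambda_{k+1}\ge\gamma mD^2$, and $\lambda'_k\ge\tau m'D^2$, where $0<\gamma\le\tau\le1$. Then there is an orthogonal $Q$ such that, for all $z\in X$,
\[
|\psi(z)-Q\psi'(z)|_2\le\frac{24}{\tau^{3/2}\gamma}\,\frac{R_z}{D}\,W_1 .
\]
\end{corollary}

\begin{proof}
Repeating every landmark $j$ times replaces $B$ by $B\otimes\one_j\one_j^\top$, $b(z)$ by $b(z)\otimes\one_j$, and $v_i$ by $v_i\otimes\one_j/\sqrt j$. This multiplies the eigenvalues by $j$, adds zero eigenvalues, and leaves $\psi$ unchanged. Since $B\one=0$ and $\lambda_k>0$, we have $\lambda_{k+1}\ge0$, so the hypotheses are preserved. We may thus assume that $m=m'$. By Birkhoff's theorem on doubly stochastic matrices, we may order $L'$ so that $|\eps|_1=mW_1$. Apply Theorem~\ref{thm:main} with $\lambda=\tau mD^2$ and $g=\gamma mD^2$. The choice $\xi=0$ shows that $\omega\le mDW_1/\tau$.
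\end{proof}

To summarize, the LMDS map is a Lipschitz function of the distribution of the landmarks as long as they remain well conditioned. A single replacement has $W_1\le\eps_m/m$, so we gain a factor of order $\sqrt m$ over Eq.~\eqref{eq:TM}. Corollary~\ref{cor:W1} also covers the insertion and deletion of landmarks.

\section{Optimality of the bound}

In this section, we show that Eq.~\eqref{eq:main} is attained up to an absolute constant, whatever the distances $\eps_r$ are. In our example, the $k$th eigenvector puts as much weight as it can on the landmarks that move. Lemma~\ref{lem:profile} selects these weights.

\begin{lemma}\label{lem:profile}
Let $D=1$, $1\ge\eps_1\ge\cdots\ge\eps_m\ge0$, and $m_0=\lceil m/2\rceil$. There are $a,p\in\R^m$, supported on the first $m_0$ coordinates, such that $0\le p_r\le a_r\le\sqrt m$, $p_r\le\sqrt m\,\eps_r$, $|a|_2\le\lambda$, and
\[
3\ip{Hp}{Ha}\ge\ip pa\ge\tfrac12\lambda\min\{\omega,\lambda\}.
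\]
\end{lemma}

\begin{proof}
Let $\bar\eps$ agree with $\eps$ on the first $m_0$ coordinates and vanish elsewhere. The function $\omega(\cdot)$ is subadditive, monotone, and invariant under permutations. Hence $\omega(\eps)\le2\omega(\bar\eps)$.

Put $a_r=\sqrt m\min\{1,t\bar\eps_r\}$, with $t>0$ chosen so that $|a|_2=\lambda$. If there is no such $t$, choose $t\ge1$ so large that $a_r=\sqrt m$ whenever $\bar\eps_r>0$; in this case $|a|_2<\lambda$. Put $p_r=\min\{a_r,\sqrt m\,\bar\eps_r\}$. Both sequences are nonincreasing, so Chebyshev's sum inequality gives $|p|_1|a|_1\le m_0\ip pa$. Therefore
\[
\ip{Hp}{Ha}=\ip pa-\tfrac1m|p|_1|a|_1\ge\tfrac13\ip pa .
\]

If $t<1$, then $p=a$ and $\ip pa=\lambda^2$. Suppose that $t\ge1$, so that $p=\sqrt m\,\bar\eps$. Write $\bar\eps=\xi+\zeta$, where $\xi=a/(t\sqrt m)$ if $|a|_2=\lambda$, and $\xi=0$ otherwise. In both cases $\zeta\ge0$, $\ip\xi a=\lambda|\xi|_2$, and $a_r=\sqrt m$ wherever $\zeta_r>0$. Thus
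\[
\ip pa=\lambda\sqrt m|\xi|_2+m|\zeta|_1\ge\lambda\,\omega(\bar\eps)\ge\tfrac12\lambda\omega. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $D^2\le\lambda\le mD^2/(2000k)$, $0<g\le\lambda$, and $\eps\in[0,D]^m$. There is a finite metric space $X$ of diameter $D$ containing regular lists $L$ and $L'$ with $d(x_r,y_r)=\eps_r$ for all $r$, such that every isometry $Q$ of $\R^k$ satisfies
\[
\max_{z\in X}|\psi(z)-Q\psi'(z)|_2\ge10^{-9}\,D^2\sqrt{\frac m\lambda}\,\min\Bigl\{1,\frac\omega g\Bigr\}.
\]
\end{theorem}

\begin{proof}
By scaling and reordering, we assume that $D=1$ and $\eps_1\ge\cdots\ge\eps_m$. Take $a$ and $p$ from Lemma~\ref{lem:profile}. Note that $m\ge2000k$. Choose orthonormal vectors $u,w,u^{(1)},\ldots,u^{(k-1)}$ that are supported on the last $\lfloor m/2\rfloor$ coordinates, are orthogonal to $\one$, and have entries of absolute value at most $3/\sqrt m$. Nonconstant vectors of the discrete cosine basis on these coordinates will do. All of them are orthogonal to $Ha$ and $Hp$.

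First, we define two matrices. Put $\kappa=4\lambda$ and
\[
\bar a=\frac{Ha}{200},\qquad \bar p=\frac{\theta Hp}{200},\qquad v=\frac{\kappa u+\bar a}{|\kappa u+\bar a|_2},\qquad \sigma=\ip{\bar p}{v},
\]
where $\theta$ is the largest number in $(0,1]$ for which $\sigma\le g/15$. Because $|\kappa u+\bar a|_2\le5\lambda$, Lemma~\ref{lem:profile} gives
\begin{equation}
\sigma\ge\frac{\min\{\omega,g\}}{1.2\times10^6},\qquad
|\bar p|_2^2\le\frac{\theta\ip pa}{200^2}\le3\ip{\bar p}{\bar a}\le15\lambda\sigma\le\lambda g .
\label{eq:sigma}
\end{equation}
Let
\begin{align*}
K&=\Bigl(\kappa-\frac{|\bar a|_2^2}{\kappa}\Bigr)uu^\top+u\bar a^\top+\bar au^\top+(\kappa-2g)ww^\top+6\lambda\sum_{j<k}u^{(j)}u^{(j)\top},\\
K'&=K+\bar pw^\top+w\bar p^\top .
\end{align*}

Second, we realize these matrices by a metric. The points of $X$ are $x_r^0=x_r$, $x_r^1=y_r$, and two further points $z_+,z_-$. We set $d(x_r,y_r)=\eps_r$, $d(z_+,z_-)=1$, and, for $i,j\in\{0,1\}$ and $r\ne s$,
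\begin{align}
d^2(x_r^i,x_s^j)&=\tfrac58+(e_r-e_s)^\top K(e_r-e_s)+\tfrac{\theta}{100}(ip_r-jp_s)(w_r-w_s),\label{eq:metric}\\
d^2(z_\pm,x_r^i)&=\tfrac58\pm\tfrac18\sqrt m\,w_r .\label{eq:test}
\end{align}
The $k+1$ symmetric rank-one terms of $K$ contribute at most $(k+1)\cdot6\lambda\cdot36/m\le\frac14$ to Eq.~\eqref{eq:metric}. The term $u\bar a^\top+\bar au^\top$ and the last term of Eq.~\eqref{eq:metric} each contribute at most $0.06$ in absolute value. Hence all distances defined by Eqs.~\eqref{eq:metric} and \eqref{eq:test} lie in $[\frac12,1]$, and only triangles containing a pair $x_r,y_r$ need checking. For any third point $x$, we have $d(x,x_r)+d(x,y_r)\ge1\ge\eps_r$, and so
\[
|d(x,x_r)-d(x,y_r)|\le|d^2(x,x_r)-d^2(x,y_r)|\le0.06\,p_r/\sqrt m\le\eps_r .
\]
Thus $d$ is a metric once we identify $x_r$ with $y_r$ whenever $\eps_r=0$. Double centering of Eq.~\eqref{eq:metric} gives $B=\frac5{16}H+K$ and $B'=\frac5{16}H+K'$.

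Third, we locate the eigenvalues. The orthogonal complement $\mathcal V$ of $\one,u^{(1)},\ldots,u^{(k-1)}$ is invariant under $K$ and $K'$. Direct calculation gives $Kv=\kappa v$. The trace of $K$ on the span of $u$ and $\bar a$ is at most $\kappa$, so $K$ has no other positive eigenvalue there. Therefore $K\preceq\kappa vv^\top+(\kappa-2g)ww^\top$ on $\mathcal V$. Write a unit vector $x\in\mathcal V$ orthogonal to $v$ as $x=\alpha w+x'$ with $x'\perp w$. Equation~\eqref{eq:sigma} gives
\[
\max\{x^\top Kx,\ x^\top K'x\}\le(\kappa-2g)\alpha^2+2\sqrt{\lambda g}\,|\alpha||x'|_2\le(\kappa-g)\alpha^2+\lambda|x'|_2^2\le\kappa-g .
\]
So the second eigenvalues of $K$ and $K'$ on $\mathcal V$ are at most $\kappa-g$.

Let $\kappa+\delta$ be the largest eigenvalue of $K'$ on $\mathcal V$, with unit eigenvector $v'$. Since $v^\top K'v=\kappa$ and $\|K'-K\|_2=|\bar p|_2\le\lambda$, we have $0\le\delta\le\lambda$. It follows that both lists are regular and that $\lambda_k'\le6\lambda$. The first $k-1$ eigenvectors of $B$ and $B'$ are the $u^{(j)}$, and the $k$th ones are $v$ and $v'$, respectively.

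Finally, we estimate the dislocation. If $\omega=0$, there is nothing to prove, so we assume that $\sigma>0$. The compression of $K'$ to the span of $v$ and $w$ is $\left[\begin{smallmatrix}\kappa&\sigma\\ \sigma&\kappa-2g\end{smallmatrix}\right]$. Hence $\delta\ge\sqrt{g^2+\sigma^2}-g\ge\sigma^2/(3g)$. The inequality
\[
\kappa=v^\top K'v\le\ip{v}{v'}^2(\kappa+\delta)+\bigl(1-\ip{v}{v'}^2\bigr)(\kappa-g)
\]
gives $\ip v{v'}^2\ge g/(g+\delta)$. The identity $K'v=\kappa v+\sigma w$ gives $\delta\ip v{v'}=\sigma\ip w{v'}$. Because $\delta/\sqrt{g+\delta}$ increases with $\delta$, we conclude that
\[
|\ip w{v'}|\ge\frac\delta\sigma\sqrt{\frac g{g+\delta}}\ge\frac{\sigma}{5g}.
\]
For both lists, $b(z_+)-b(z_-)=-\sqrt m\,w/8$. Therefore $\psi(z_+)=\psi(z_-)$, whereas
\[
|\psi'(z_+)-\psi'(z_-)|_2\ge\frac{\sqrt m\,|\ip w{v'}|}{8\sqrt{6\lambda}}\ge\frac{\sigma}{100\,g}\sqrt{\frac m\lambda}.
\]
For any isometry $Q$, one of $z_+$ and $z_-$ is dislocated by at least half of this amount. Equation~\eqref{eq:sigma} completes the proof.
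\end{proof}

In this example $R_z=D$ for all $z$, so Theorems~\ref{thm:main} and \ref{thm:lower} match. Within the stated range of $\lambda$, a single replacement therefore has two regimes. For $\lambda\le\sqrt mD^2$, the order of the leading term in Eq.~\eqref{eq:TM} is correct. For larger $\lambda$, it is too large by a factor of order $\lambda/(\sqrt mD^2)$.

\section{Online embedding without spectral assumptions}

Letting $g\to0$ in Theorem~\ref{thm:lower} shows that an arbitrarily short replacement can make the LMDS jump by a fixed amount. In this section, we avoid such jumps by departing from the LMDS only when the list is not regular. The numbers $\lambda$ and $g$ are now tolerances chosen by the user. Lemmas~\ref{lem:path} and \ref{lem:track} provide a slowly moving substitute for the leading eigenspace, and Theorem~\ref{thm:online} combines it with Lemma~\ref{lem:frame}.

\begin{definition}
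Let $C$ be symmetric with eigenvalues $\nu_1\ge\cdots\ge\nu_m$, and let $\eta>0$. An orthogonal projection $P$ of rank $k$ is $\eta$-admissible for $C$ if it fixes every eigenvector with eigenvalue at least $\nu_{k+1}+\eta$ and annihilates every eigenvector with eigenvalue at most $\nu_k-\eta$.
\end{definition}

By a leading projection of $C$, we mean the projection onto the span of orthonormal eigenvectors for $\nu_1,\ldots,\nu_k$. If $\nu_k-\nu_{k+1}\ge\eta$, it is the only $\eta$-admissible projection.

\begin{lemma}\label{lem:path}
Any two orthogonal projections $P_0,P_1$ of rank $k$ are joined by a path $(P_\theta)_{0\le\theta\le1}$ of such projections that is $\frac\pi2$-Lipschitz in $\|\cdot\|_2$ and satisfies
\[
P_\theta\preceq P_0+P_1,\qquad I-P_\theta\preceq(I-P_0)+(I-P_1).
\]
Moreover, $P_1=WP_0W^\top$ for an orthogonal $W$ with $\|W-I\|_2\le\sqrt2\,\|P_1-P_0\|_2$.
\end{lemma}

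\begin{proof}
By the principal angle decomposition \cite[Section VII.1]{Bhatia}, $\R^m$ is an orthogonal sum of subspaces invariant under both projections, of two kinds. On the first kind, $P_0=P_1$. The others are planes, on which $P_0$ and $P_1$ project onto unit vectors $u_0$ and $u_1$ at an angle $\alpha\in(0,\pi/2]$.

In each plane, rotate $u_0$ to $u_1$ at constant speed. The resulting path is $\frac\pi2$-Lipschitz. An intermediate unit vector has the form $u_\theta=c_0u_0+c_1u_1$ with $c_0,c_1\ge0$. Since $\ip{u_0}{u_1}\ge0$, we have $c_0^2+c_1^2\le1$. The Cauchy--Schwarz inequality then gives $u_\theta u_\theta^\top\preceq u_0u_0^\top+u_1u_1^\top$. The same argument applies to the normal vectors in the plane, which proves both matrix inequalities. For $W$, take the completed rotation and use $2\sin(\alpha/2)\le\sqrt2\sin\alpha$.
\end{proof}

\begin{lemma}\label{lem:track}
Let $\eta>0$, and let symmetric $m\times m$ matrices $C_0,C_1,\ldots$ be revealed one at a time. One can choose $U_n\in\R^{m\times k}$ with orthonormal columns, depending only on $C_0,\ldots,C_n$, so that $U_nU_n^\top$ is $\eta$-admissible for $C_n$ and
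\[
\|U_n-U_{n-1}\|_2\le\frac{196}{\eta}\|C_n-C_{n-1}\|_F .
\]
\end{lemma}

\begin{proof}
Join consecutive matrices by segments, and parametrize the resulting path $C(s)$, $s\ge0$, by Frobenius arc length. Put $C(s)=C_0$ for $s<0$. Let $\nu_i(s)$ be the eigenvalues of $C(s)$, let $\chi(t)=\min\{1,\max\{t,0\}\}$, and define
\[
A_+(s)=\chi\Bigl(\frac{C(s)-\nu_{k+1}(s)I}{\eta}\Bigr),\qquad A_-(s)=\chi\Bigl(\frac{\nu_k(s)I-C(s)}{\eta}\Bigr).
\]
By (F1) and (F2), both are $(2/\eta)$-Lipschitz in $\|\cdot\|_2$. Every leading projection $\Gamma$ of $C(s)$ satisfies $A_+\Gamma=A_+$ and $A_-\Gamma=0$. In particular, $A_+A_-=0$.

First, we follow the leading projections with a delay. For $j\ge-1$, let $s_j=j\eta/36$, and let $\Gamma_j$ be a leading projection of $C(s_j)$, with ties broken by a fixed rule. On $[s_j,s_{j+1}]$, $j\ge0$, let $\Pi(s)$ run from $\Gamma_{j-1}$ to $\Gamma_j$ along the path of Lemma~\ref{lem:path}. Then $\Pi$ is $(18\pi/\eta)$-Lipschitz and depends only on the past.

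Let $s\in[s_j,s_{j+1}]$. Since $A_-(s_i)\Gamma_i=0$ for each $i$, we have $\|A_-(s)\Gamma_j\|_2\le2/36$ and $\|A_-(s)\Gamma_{j-1}\|_2\le4/36$. Lemma~\ref{lem:path} gives $\|A_-\Pi\|_2^2=\|A_-\Pi A_-\|_2\le20/36^2$. The same argument applies to $A_+$ and the complementary projections. Hence
\begin{equation}
\|A_-\Pi\|_2\le\tfrac18,\qquad \|A_+(I-\Pi)\|_2\le\tfrac18 .
\label{eq:almost}
\end{equation}

Second, we correct $\Pi$ to make it admissible. Put $Y=I-A_+-A_-$, so that $0\preceq Y\preceq I$, and
\[
M=Y\Pi Y+I-(I-A_+)^2 .
\]
The Lipschitz constant of $M(s)$ is at most $(8+18\pi+4)/\eta\le69/\eta$. For a leading projection $\Gamma$ of $C(s)$, we have $Y\Gamma Y=(\Gamma-A_+)^2=\Gamma-2A_++A_+^2$. Thus $M=\Gamma+Y(\Pi-\Gamma)Y$, and
\[
\Pi-M=J+YJ^\top,\qquad J=(I-Y)(\Pi-\Gamma)=A_-\Pi-A_+(I-\Pi).
\]
The two terms of $J$ have orthogonal column spaces and orthogonal row spaces. Equation~\eqref{eq:almost} therefore gives $\|J\|_2\le\frac18$ and $\|\Pi-M\|_2\le\frac14$.

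By (F1), $M(s)$ has $k$ eigenvalues that are at least $\frac34$, and the others are at most $\frac14$. Let $P(s)$ be its leading projection. Projections of equal rank satisfy $\|P-P'\|_2=\|(I-P')P\|_2$, so (F4) shows that $P(s)$ is $(138/\eta)$-Lipschitz.

Let $x$ be an eigenvector of $C(s)$. If its eigenvalue is at least $\nu_{k+1}+\eta$, then $A_+x=x$ and $Yx=0$, so $Mx=x$ and $Px=x$. If its eigenvalue is at most $\nu_k-\eta$, then $A_+x=Yx=0$, so $Mx=0$ and $Px=0$. Hence $P(s)$ is $\eta$-admissible for $C(s)$.

Finally, let $P_n$ be the value of $P(s)$ when the path reaches $C_n$. Take any orthonormal basis $U_0$ of the range of $P_0$. Put $U_n=WU_{n-1}$, with $W$ from Lemma~\ref{lem:path} applied to $P_{n-1}$ and $P_n$. The claim follows from $138\sqrt2\le196$.
\end{proof}

\begin{theorem}\label{thm:online}
Fix $0<g\le\lambda\le mD^2$. Let $L_0,L_1,\ldots$ be arbitrary lists of $m$ landmarks in a metric space $X$, each of diameter at most $D$. There is a deterministic rule that produces from $L_0,\ldots,L_n$ a matrix $M_n\in\R^{k\times m}$ such that the maps $\Psi_n(z)=M_nb_n(z)$ have the following properties, where $b_n$ is associated with $L_n$.
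\begin{enumerate}
\item For all $n\ge1$ and $z\in X$, with $\omega$ and $R_z$ computed for the pair $L_{n-1},L_n$,
\[
|\Psi_n(z)-\Psi_{n-1}(z)|_2\le800\,DR_z\sqrt{\frac m\lambda}\,\min\Bigl\{1,\frac\omega g\Bigr\}.
\]
\item If $L_n$ is regular, then $\Psi_n$ is the LMDS map of $L_n$, up to an orthogonal transformation.
\item For every $n$, the strain on $L_n$ satisfies $S(\Psi_n)\le S_*+kg+\sqrt{2k}\,\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $O_n$ be the matrix of Lemma~\ref{lem:frame} for the pair $L_{n-1},L_n$. Put $\Omega_0=I$, $\Omega_n=O_n\Omega_{n-1}$, and $C_n=\Omega_n^\top\hat B_n\Omega_n$. Equation~\eqref{eq:hat} gives $\|C_n-C_{n-1}\|_F\le2\omega$. Lemma~\ref{lem:track} with $\eta=g/2$ yields matrices $U_n$ with $\|U_n-U_{n-1}\|_2\le784\,\omega/g$. We define $M_n=U_n^\top\Omega_n^\top h(B_n)$. Then
\[
\Psi_n-\Psi_{n-1}=U_n^\top\Omega_{n-1}^\top\bigl(O_n^\top\Phi_n-\Phi_{n-1}\bigr)+(U_n-U_{n-1})^\top\Omega_{n-1}^\top\Phi_{n-1}.
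\]
By Eq.~\eqref{eq:Phi}, the value at $z$ has norm at most $796N_z\omega/(\sqrt\lambda\,g)$. Its norm is also at most $2N_z/\sqrt\lambda$. This proves the first property.

We now drop the index $n$. The projection $P=\Omega UU^\top\Omega^\top$ is $(g/2)$-admissible for $\hat B$. If the list is regular, then $\hat\lambda_k-\hat\lambda_{k+1}\ge g/2$. So the columns of $\Omega U$ are an orthonormal basis of the span of $v_1,\ldots,v_k$, which proves the second property.

For the third property, put $c(t)=t^2h(t)^2$. Then $tc(t)\ge c(t)^2$ for all $t$, and $c(\lambda_i)^2\ge\hat\lambda_i^2-\lambda^2$. The Gram matrix of the embedded landmarks is $\Sigma=Bh(B)Ph(B)B$. It satisfies
\[
\tr(B\Sigma)=\tr\bigl(PBc(B)\bigr)\ge\tr\bigl(Pc(B)^2\bigr),\qquad \|\Sigma\|_F^2=\|Pc(B)P\|_F^2\le\tr\bigl(Pc(B)^2\bigr).
\]
Hence $S(\Psi)^2\le\|B\|_F^2-\tr(Pc(B)^2)$. The numbers $q_i=v_i^\top Pv_i$ lie in $[0,1]$ and sum to $k$. Using Eq.~\eqref{eq:strain}, we obtain
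\[
S(\Psi)^2-S_*^2\le\sum_{i\le k}(1-q_i)\hat\lambda_i^2-\sum_{i>k}q_i\hat\lambda_i^2+k\lambda^2 .
\]
The weights in the two sums have the same total, which is at most $k$. By admissibility, $q_i<1$ implies $\hat\lambda_i<\hat\lambda_{k+1}+g/2$, and $q_i>0$ implies $\hat\lambda_i>\hat\lambda_{k+1}-g/2\ge0$. So the difference of the sums is at most $2kg\hat\lambda_{k+1}$. Finally, $\hat\lambda_{k+1}\le S_*+\lambda/2$ and $g\le\lambda$ give $S(\Psi)^2\le(S_*+kg)^2+2k\lambda^2$.
\end{proof}

Both lists in Theorem~\ref{thm:lower} are regular. Hence, in the range of that theorem, no rule with the second property can improve on the first property by more than an absolute constant. This holds even for rules that know all future lists.

\section{Discussion}

We determined the worst-case dislocation of the LMDS under landmark replacement and gave an online embedding that obeys a bound of the same order for arbitrary spectra. The results do not depend on how the landmarks are selected, so they apply to the replacement algorithm of \cite{TM}. For data of diameter at most $D$, take $\lambda=\tau mD^2$ and $g=\gamma mD^2$ in Theorem~\ref{thm:online}. Every replacement made by that algorithm then moves every data point by at most $800D/(\tau^{3/2}\gamma m)$, however far apart the exchanged landmarks are.

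Some questions remain. The constants in the upper and lower bounds are far apart, and the lower bound is proved only for $D^2\le\lambda\le mD^2/(2000k)$ and $R_z=D$. Our bounds are stated in terms of the diameter. When a few outliers determine it, the instance-dependent first-order coefficient in \cite{TM} can be smaller, and a version of Theorem~\ref{thm:main} in terms of moments of the distances would be useful. Last, the online rule solves a linear matrix differential equation at each replacement. We have not analyzed the cost of doing so numerically or tested the rule on data.

\end{document}
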